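# Optimizing Black-box Metrics by Evaluating Only Trained Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box metrics that are, up to a slack $\bar\epsilon$, an unknown monotone function of $K$ known convex surrogates. We ask whether such a metric can be minimized globally when it may be evaluated only at *trained* models, meaning minimizers of a weighted sum of the surrogates. The loss profiles of these models form a non-convex and possibly low-dimensional set, on which the gradient of the unknown function need not be identifiable. For a convex and $\beta$-smooth function, we show that $O(K^3\log(K/\alpha))$ evaluations nevertheless reach accuracy $\alpha$, down to a floor of order $K^2\sqrt{\beta\bar\epsilon}+K\bar\epsilon$. The bound is independent of the model dimension and needs no smoothness or conditioning of the surrogates. For strictly monotone functions, a polynomial bound also holds with quasi-convexity and pairwise comparisons alone. Three lower bounds complement these results: without smoothness, exponentially many evaluations are needed; the square root in the floor cannot be improved; and polynomial running time is impossible unless $\mathrm{NP}=\mathrm{RP}$, even for linear metrics.

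## 1 Introduction

We consider choosing a model when the training losses are known and the metric that matters is expensive to measure. A measurement might be a live experiment, a round of human ratings or an audit on protected data. The common practice is to pick weights for the losses, train, measure the resulting model and repeat.

Jiang et al. (2020) model such a metric as an unknown monotone function $\psi$ of $K$ convex surrogates, plus a slack. Their method spends its measurements differently. It evaluates random perturbations of the current model and uses the results to estimate $\nabla\psi$. The perturbed models are typically dominated, so nobody would deploy them for their own sake. The analysis also requires the perturbations to move the surrogates in all $K$ directions.

*Are these off-front measurements necessary, or can the metric be optimized by evaluating trained models alone?* The difficulty is that convex losses can have a Pareto front that branches like a tree. Measurements along one branch say little about the others.

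Our strategy avoids estimating the full gradient. We keep a finite set of candidate solutions and step a short distance toward each of them along the front. A fixed-point argument provides a base point that is a centerpoint of its own steps. A few evaluations near it then discard a $1/(K+1)$ fraction of the candidates.

Our contributions are:

1. A global guarantee with a logarithmic number of evaluations, all at trained models, for smooth convex $\psi$ and arbitrary bounded convex surrogates (Theorem 1).
2. An extension to quasi-convex $\psi$ that uses only pairwise comparisons of trained models (Theorem 2).
3. Exponential lower bounds showing that smoothness is necessary and that the dependence on the slack is optimal up to a polynomial in $K$ (Theorem 3).
4. A proof that the restriction to trained models makes even linear metrics NP-hard to optimize (Theorem 4).

The hard instances in items 3 and 4 become easy when dominated models may be evaluated.

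## 2 Related Work

The closest work is that of Jiang et al. (2020), whose formulation we adopt. They allow non-convex $\psi$ and prove convergence to an approximate stationary point at a polynomial rate. We assume convexity or quasi-convexity, and obtain global optimality at a geometric rate under a weaker form of access. Zhao et al. (2019) search over example weights and evaluate the retrained models, which is the practice that we formalize.

Hiranandani et al. (2021) give a Frank–Wolfe method with a $1/T$ rate for smooth concave functions of the confusion matrix. They use randomized classifiers, which make the feasible set convex, and they design probing classifiers to obtain a well-conditioned linear system. Neither device is available here. Saha et al. (2021) study a bandit version of the composite model with one inner function.

If all models may be evaluated, a convex metric can be minimized with $\tilde O(d^2)$ evaluations in model dimension $d$ (Protasov, 1996; Lee et al., 2018). Belloni et al. (2015) handle approximately convex objectives, and Dorn et al. (2026) prove lower bounds for smooth ones. We know of no published bound that is polynomial in $K$ and $\log(1/\alpha)$ and independent of $d$ for general convex surrogates, even with unrestricted evaluations.

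Roy et al. (2023) optimize a known, not necessarily monotone, preference function over a Pareto set. For smooth strongly convex objectives they reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. The global version of that problem is NP-hard (Fülöp, 1993). Our hardness result is of a different kind, since our instances would be linear programs if the metric were known.

Interactive multi-objective optimization has long considered unknown concave and quasi-concave utilities (Geoffrion et al., 1972; Korhonen et al., 1984). Query bounds have mainly concerned linear utilities, with actual alternatives (Xie et al., 2019) or hypothetical ones (Zilberstein et al., 2026).

Several of our tools are borrowed. Obtaining a balanced query from a fixed-point theorem follows Chen et al. (2024) and Haslebacher et al. (2025), who use it for contraction maps. Our interpolation uses barycentric spanners (Awerbuch and Kleinberg, 2008). The pigeonhole and symmetrization arguments for comparisons are adapted from Kane et al. (2017). Theorem 3 uses the hidden-set technique familiar from submodular optimization (Svitkina and Fleischer, 2011), and Theorem 4 is related to the hardness of polytope containment (Freund and Orlin, 1985).

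## 3 Problem Setup and High-level Approach

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $\ell_1,\dots,\ell_K:\Theta\to[0,1]$ be continuous and convex. The metric is a Borel function $M$ with
$$|M(\theta)-\psi(\ell(\theta))|\le\bar\epsilon\qquad\text{for all }\theta\in\Theta,$$
where $\psi:[0,2]^K\to\mathbb R$ is unknown and non-decreasing. A model is *$\alpha$-optimal* if $M(\theta)\le\inf_\Theta M+\alpha$.

Unmarked norms are Euclidean, vector inequalities are coordinatewise, and $\operatorname{av}(u)=\frac1K\sum_ku_k$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

### 3.1 Trained Models

A model is *trained* if it minimizes $\langle w,\ell(\theta)\rangle$ over $\Theta$ for some nonzero $w\ge0$. A *restricted learner* knows $\Theta$, $\ell$ and the regularity constants of $\psi$, and may evaluate $M$ only at trained models. If a weight vector has several minimizers, the learner may choose among them. Until Section 6.2 we count evaluations and leave computation unrestricted.

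As in Jiang et al. (2020), let $\mathcal L=\ell(\Theta)$ and $\mathcal U=\mathcal L+\mathbb R^K_+$. The set $\mathcal U$ is closed and convex. Let $\mathcal P$ be the closure of the set of minimal, or Pareto-optimal, elements of $\mathcal L$, and let $\mathcal C=\operatorname{conv}\mathcal P\subseteq\mathcal U\cap[0,1]^K$.

Every $y\in\mathcal P$ lies in $\mathcal L$ and on the boundary of $\mathcal U$. A supporting hyperplane then shows that the models with profile $y$ are trained. We write $M(y)$ for the metric of the lexicographically first such model. Our algorithms evaluate only these models, while our lower bounds allow all trained models.

**Example 1 (A flat front).** Let $K=2n$, $\Theta=[-1,1]^n$ and $\ell_{i,\pm}=(1\pm\theta_i)/2$. Every model is trained. Let $f$ be convex and $1$-smooth with a minimizer in the unit ball. Then $f=\psi\circ\ell$ for
$$\psi(u)=f(u_+-u_-)+3\sqrt n\,\Big(\sum_ku_k-n\Big),$$
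which is convex, non-decreasing, $2$-smooth and $O(K)$-Lipschitz on $[0,2]^K$. So our problem contains smooth derivative-free convex optimization.

**Example 2 (A branching front).** A randomized classifier assigns one of three labels to a single input, or abstains. Surrogate $\ell_a$ is its expected cost when the true label is $a$, with cost $1$ for an error and $1/2$ for abstaining. The front consists of three segments, which join $(\frac12,\frac12,\frac12)$ to $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Away from the junction, local evaluations on $\mathcal P$ reveal just one directional derivative of $\psi$.

### 3.2 High-level Approach

Suppose for a moment that $\psi$ were convex and could be evaluated anywhere. We could take a centerpoint $c$ of the candidates, estimate $\nabla\psi(c)$, and discard every candidate on the uphill side.

On the front, the point $c+s(v-c)$ toward a candidate $v$ must be replaced by some $y\in\mathcal P$ below it. By monotonicity, $v$ is still uphill whenever $y$ is. Two obstacles remain. The point $y$ may be far from $c$, where smoothness gives no control. The replacement may also turn almost every step downhill. We handle the first by letting the step size depend on how far $y$ falls, and the second by choosing $c$ and the steps together.

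## 4 Centerpoint Elimination on the Pareto Front

### 4.1 Self-limiting Steps

Fix $t\in(0,1]$. For $c\in\mathcal C$ and $v\in\mathcal L$, define
$$s_c(y)=\tfrac12\big(t+\operatorname{av}(y-c)\big)_+,\qquad \Gamma_v(c)=\{y\in\mathcal P:\ y\le c+s_c(y)(v-c)\}.\tag{1}$$
We call the elements of $\Gamma_v(c)$ the *steps toward $v$*. The further a step falls, the less progress toward $v$ it must make. Define also the local part of the front,
$$N(c)=\{y\in\mathcal P:\ y\le c+t\mathbf 1,\ \operatorname{av}(y-c)\ge-t\}.$$

**Lemma 1 (Steps).**

1. $\Gamma_v$ has nonempty values and a closed graph.
2. If $y\in\Gamma_v(c)\setminus N(c)$, then $y\le c$ and $y\ne c$.
3. Every $y\in N(c)$ satisfies $\|y-c\|\le2Kt$.

### 4.2 A Centerpoint of Its Own Steps

We do not assume that steps can be selected continuously in $c$, so we allow a distribution over the steps of each candidate.

**Lemma 2 (Self-consistent centerpoint).** Let $V$ be finite and nonempty. For each $v\in V$, let $\Gamma_v$ be a correspondence from $\mathcal C$ to $\mathcal P$ with nonempty values and a closed graph. There are a point $c\in\mathcal C$ and probability measures $\pi_v$ on $\Gamma_v(c)$ such that
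$$\frac1{|V|}\sum_{v\in V}\pi_v\{y:\langle a,y-c\rangle\ge0\}\ \ge\ \frac1{K+1}\qquad\text{for all }a\in\mathbb R^K.\tag{2}$$

The point $c$ depends only on known objects. It need not be the profile of a model, and it is never evaluated.

### 4.3 Scoring the Candidates

Take $c$ from Lemma 2 with the steps (1). The compact set $N(c)$ is nonempty, by (2) with $a=\mathbf 1$ and Lemma 1(2). Let $r\le K$ be its affine dimension, and choose $y_0,\dots,y_r\in N(c)$ spanning a simplex of maximum $r$-dimensional volume.

Each $y\in N(c)$ is an affine combination $\sum_j\lambda_j(y)y_j$. Cramer's rule and maximality give $|\lambda_j(y)|\le1$, however thin $N(c)$ is. For a tolerance $\rho>0$, set
$$\widehat M(y)=\sum_j\lambda_j(y)M(y_j),\qquad \operatorname{score}(v)=\max_{y\in\Gamma_v(c)\cap N(c)}\big[\widehat M(y)+\rho\,s_c(y)\big],\tag{3}$$
where an empty maximum is $-\infty$.

**Lemma 3 (Safe removal).** Let $\psi$ be non-decreasing and $\beta$-smooth, and put $\delta=(K+1)(\bar\epsilon+2\beta K^2t^2)$. If $4\delta<\rho t$, then each of the $\lceil|V|/(K+1)\rceil$ highest-scoring candidates satisfies $\langle\nabla\psi(c),v-c\rangle>-\rho$.

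Let $L$ be the Lipschitz constant of $\psi$. To form the initial candidate set $V_0$, cover $[0,1]^K$ by a grid of cubes of diameter $\alpha/(4L)$, and take one point of $\mathcal L$ from each cube that meets $\mathcal L$. Then $|V_0|\le(1+4L\sqrt K/\alpha)^K$.

> **Algorithm 1: Centerpoint Elimination**
>
> Set $V=V_0$, $\rho=\alpha/2$ and $t=\min\{1,\alpha/(64\beta K^3)\}$. While $V\neq\emptyset$:
>
> 1. Obtain $c$ from Lemma 2 with the steps (1).
> 2. Evaluate $M$ at $y_0,\dots,y_r$, and at an *incumbent* $p\in\mathcal P$ with $p\le c$.
> 3. Remove from $V$ the $\lceil|V|/(K+1)\rceil$ candidates with the highest scores (3).
>
> Return the incumbent model with the smallest metric.

### 4.4 Convergence Guarantee

**Theorem 1 (Convergence of Algorithm 1).** Let $\psi$ be convex, non-decreasing, $L$-Lipschitz and $\beta$-smooth, and suppose that
$$\alpha>46\big(K^2\sqrt{\beta\bar\epsilon}+K\bar\epsilon\big).$$
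Then Algorithm 1 returns an $\alpha$-optimal model. It evaluates only trained models, and the number of evaluations is at most
$$(K+2)\Big(1+K(K+1)\ln\big(1+4L\sqrt K/\alpha\big)\Big).$$

**Remark 1 (What the bound depends on).** The number of evaluations involves neither $d$ nor $\beta$, and the algorithm does not need to know $\bar\epsilon$. The surrogates may be non-smooth, as hinge losses are, and may be linearly dependent.

**Remark 2 (Tightness).** Dorn et al. (2026, Theorems 2.1 and 2.5) show that the functions $f$ of Example 1 require $\Omega(n^2+n\log(1/\alpha))$ exact evaluations when $\alpha\le\min\{n^{-2},2^{-14}\}$, even with randomization. Hence the logarithm in Theorem 1 is necessary, and the optimal exponent of $K$ lies between $2$ and $3$.

## 5 Handling Comparisons and Quasi-convex Metrics

A rater may only be able to say which of two models is better. In addition, ratios such as the F-measure lead to quasi-convex functions. Lemma 2 covers both situations when every surrogate has a strictly positive effect on $\psi$.

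**Theorem 2 (Comparisons suffice).** Let $\psi$ be quasi-convex, $L$-Lipschitz and $\beta$-smooth, with all partial derivatives at least $\kappa>0$. Put $\Lambda=\ln(2K+L/\alpha+L/\kappa)$. There is a randomized learner that observes only
$$O\big(K^4\Lambda^2\log(2K\Lambda)\big)$$
comparisons of $M$ between pairs of trained models, and returns an $\alpha$-optimal model with probability at least $4/5$. It tolerates any slack $\bar\epsilon\le\epsilon_0$, where $1/\epsilon_0$ is bounded by a polynomial in $K,L,\beta,1/\kappa$ and $1/\alpha$.

The learner samples steps from the measures $\pi_v$ and sorts them by the metric. The worst few determine a polytope in which no step can be significantly downhill. Every candidate with a step close to this polytope is removed. Appendix A.5 gives the algorithm and the value of $\epsilon_0$.

## 6 Lower Bounds

### 6.1 Non-smooth Metrics and the Slack

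Our first construction is a product of ten-label versions of Example 2. The metric is the worst-case cost when an adversary may change 40% of the entries of a hidden label vector.

**Theorem 3 (Exponentially many evaluations).** For every $K$ divisible by $10$, there are a polytope $\Theta\subset\mathbb R^K$ and $K$ affine surrogates with the following property. In each of the two settings below, every randomized restricted learner that makes $Q$ evaluations returns an $\alpha$-optimal model with probability at most $(Q+1)e^{-K/56}$ on some instance.

1. The function $\psi$ is convex, non-decreasing and $1$-Lipschitz, there is no slack, and $\alpha<1/20$.
2. The function $\psi$ is in addition $\beta$-smooth, the slack is at most $\bar\epsilon$, and $\alpha<\frac1{20}\min\{1,\sqrt{K\beta\bar\epsilon/5}\}$. Here $\beta,\bar\epsilon>0$ are arbitrary.

For $\bar\epsilon\le\min\{\beta,5/(K\beta)\}$, the thresholds in Theorems 1 and 3 differ by a factor $O(K^{3/2})$. Across this window, the number of evaluations changes from polynomial in $K$ and $\log(1/\alpha)$ to exponential in $K$.

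**Remark 3 (Dominated models help exponentially).** In both settings, the hard metric is itself a convex Lipschitz function of $K$ parameters. An unrestricted learner therefore needs only $\tilde O(K^2)$ evaluations (Lee et al., 2018).

### 6.2 Computation

Algorithm 1 maintains exponentially many candidates and solves a fixed-point problem. No other restricted learner is likely to be efficient in general.

**Theorem 4 (Hardness for linear metrics).** Let $\Theta$ be a polytope given by rational inequalities, and let the surrogates be given affine functions. Let $\psi$ be an unknown convex combination of the coordinates, with no slack. Fix $\alpha<1/60$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time restricted learner returns an $\alpha$-optimal model with probability at least $2/3$ on all such instances.

An unrestricted learner solves these instances in polynomial time. It evaluates an affine basis of $\mathcal L$, which takes at most $K+1$ evaluations, and then solves a linear program.

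## 7 Discussion

For a smooth convex metric with small slack, trained models carry enough information for global optimization at a geometric rate, whatever the shape of the front. Evaluating dominated models, as Jiang et al. (2020) do, can still save exponentially many evaluations when the metric has kinks or the target accuracy is below $\sqrt{\beta\bar\epsilon}$. It can also remove an NP-hard search for informative trained models.

Our upper bounds concern evaluations only. We do not propose the algorithms as practical methods, and we report no experiments. It remains open to determine the exact powers of $K$ in the evaluation count and in the floor, and to identify classes of surrogates for which Lemma 2 can be made efficient.

## Appendix A: Proofs for Lemmas and Theorems

### A.1 Proof of Lemma 1

For $z\in\mathcal U$, let
$$m(z)=\min\{\operatorname{av}(y):y\in\mathcal L,\ y\le z\}.$$
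By compactness of $\mathcal L$, the minimum is attained and $m$ is lower semicontinuous. Every minimizer is Pareto-optimal, so it lies in $\mathcal P$. Mixing two models shows that $m$ is convex. A finite, convex, lower semicontinuous function on a segment is continuous, so $m$ is continuous on each segment in $\mathcal U$.

**Part 1.** The graph is closed because $s_c(y)$ is continuous in $(c,y)$. For $s\in[0,t]$, let $y_s$ attain $m(c+s(v-c))$.

If $m(c)\le\operatorname{av}(c)-t$, then $s_c(y_0)=0$ and $y_0\le c$, so $y_0\in\Gamma_v(c)$.

Otherwise, consider the continuous function
$$\phi(s)=t+m(c+s(v-c))-\operatorname{av}(c)-2s.$$
We have $\phi(0)>0$ and $\phi(t)\le t\operatorname{av}(v-c)-t\le0$. At a root $s$ of $\phi$ we have $s_c(y_s)=s$, and hence $y_s\in\Gamma_v(c)$.

**Part 2.** Let $y\in\Gamma_v(c)$ and $s=s_c(y)$. If $\operatorname{av}(y-c)<-t$, then $s=0$, so $y\le c$ and $y\ne c$.

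Otherwise, $2s=t+\operatorname{av}(y-c)$. Since $y-c\le s(v-c)\le s\mathbf 1$, we get $2s\le t+s$. Thus $s\le t$ and $y\in N(c)$.

**Part 3.** Write $y-c=t\mathbf 1-e$, where $e\ge0$ and $\|e\|_1\le2Kt$. Then
$$\|y-c\|^2\le Kt^2-2t\|e\|_1+\|e\|_1^2.$$
The right side is convex in $\|e\|_1$, and it is at most $4K^2t^2$ at both ends of $[0,2Kt]$. ∎

### A.2 Proof of Lemma 2

We use two classical results.

- *Centerpoint theorem* (Rado, 1946). For every Borel probability measure on $\mathbb R^K$, there is a point such that each closed half-space containing it has mass at least $1/(K+1)$.
- *Kakutani–Fan–Glicksberg theorem* (Glicksberg, 1952). Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $X$ to itself with a closed graph and nonempty convex values has a fixed point.

Give $\operatorname{Prob}(\mathcal P)$ the topology of weak convergence. Then $X=\mathcal C\times\operatorname{Prob}(\mathcal P)^V$ is compact, convex and metrizable. For $\pi=(\pi_v)_{v\in V}$, let $D(\pi)$ be the set of points $c$ that satisfy (2). Consider the correspondence
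$$(c,\pi)\ \longmapsto\ D(\pi)\times\prod_{v\in V}\operatorname{Prob}(\Gamma_v(c)).$$

The set $D(\pi)$ is nonempty by the centerpoint theorem. It lies in $\mathcal C$, because a point outside $\mathcal C$ can be strictly separated from $\mathcal P$. It is convex, because for each $a$ the left side of (2) is a non-increasing function of $\langle a,c\rangle$. The other factors are also nonempty and convex.

It remains to check that the graph is closed. Suppose that $c^j\to c$ and $\nu^j\to\nu$. The products of the point masses at $c^j$ with $\nu^j$ then converge weakly. For every closed $F\subseteq\mathcal C\times\mathcal P$, the portmanteau theorem gives
$$\nu\{y:(c,y)\in F\}\ \ge\ \limsup_j\ \nu^j\{y:(c^j,y)\in F\}.$$
Taking $F=\{(c,y):\langle a,y-c\rangle\ge0\}$ and the average of the $\pi_v$ shows that $D$ has a closed graph. Taking $F$ to be the graph of $\Gamma_v$ shows the same for $c\mapsto\operatorname{Prob}(\Gamma_v(c))$.

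A fixed point therefore exists, and it has the required properties. ∎

### A.3 Proof of Lemma 3

Let $g=\nabla\psi(c)\ge0$ and $A(y)=\psi(c)+\langle g,y-c\rangle$. By smoothness and Lemma 1(3),
$$|M(y_j)-A(y_j)|\le\bar\epsilon+2\beta K^2t^2.$$
Interpolation reproduces affine functions, and it uses at most $K+1$ coefficients of absolute value at most one. Hence
$$|\widehat M(y)-A(y)|\le\delta\qquad\text{for all }y\in N(c).\tag{4}$$

**Many candidates have high scores.** Apply (2) with $a=g+\frac{\rho}{2K}\mathbf 1$. At least $\lceil|V|/(K+1)\rceil$ candidates have a step $y$ with $\langle a,y-c\rangle\ge0$. All coordinates of $a$ are positive, so Lemma 1(2) places each such step in $N(c)$. There we have $s_c(y)=\frac12(t+\operatorname{av}(y-c))$, and (4) gives
$$\widehat M(y)+\rho s_c(y)\ \ge\ \psi(c)+\langle a,y-c\rangle+\frac{\rho t}2-\delta\ \ge\ \psi(c)+\frac{\rho t}2-\delta\ >\ \psi(c)+\delta.$$

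**Downhill candidates have low scores.** Suppose that $\langle g,v-c\rangle\le-\rho$. Since $g\ge0$, every $y\in\Gamma_v(c)$ satisfies
$$\langle g,y-c\rangle\le s_c(y)\langle g,v-c\rangle\le-\rho s_c(y).$$
By (4), $\operatorname{score}(v)\le\psi(c)+\delta$. So $v$ is not among the $\lceil|V|/(K+1)\rceil$ highest-scoring candidates. ∎

### A.4 Proof of Theorem 1

We first verify the hypothesis of Lemma 3, which here reads $8\delta<\alpha t$. We have
$$8\delta\le16K\bar\epsilon+32\beta K^3t^2.$$
The second term is at most $\alpha t/2$ by the choice of $t$. If $t=1$, the first term is less than $\alpha t/2$ because $\alpha>46K\bar\epsilon$. If $t<1$, the same holds because
$$\frac{\alpha t}2=\frac{\alpha^2}{128\beta K^3}>\frac{46^2}{128}K\bar\epsilon\ge16K\bar\epsilon.$$

After $j$ rounds, $|V|\le|V_0|e^{-j/(K+1)}$. There are thus at most $1+(K+1)\ln|V_0|$ rounds, each with at most $K+2$ evaluations. This gives the stated count.

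Let $\psi^*=\min_{\mathcal L}\psi$, so that $\psi^*\le\inf M+\bar\epsilon$. By construction, some $v^*\in V_0$ has $\psi(v^*)\le\psi^*+\alpha/4$. Consider the round in which $v^*$ is removed. Convexity and Lemma 3 give
$$\psi(c)\le\psi(v^*)-\langle\nabla\psi(c),v^*-c\rangle<\psi(v^*)+\rho.$$
The incumbent $p\le c$ of that round satisfies
$$M(p)\le\psi(c)+\bar\epsilon\le\inf M+\tfrac34\alpha+2\bar\epsilon\le\inf M+\alpha,\tag{5}$$
since $\bar\epsilon\le\alpha/8$. ∎

### A.5 Proof of Theorem 2

For a list $S=(y_1,\dots,y_h)$ with consecutive differences $d_i=y_{i+1}-y_i$, define the polytope
$$Z(S)=\Big\{y_1+\sum_{i<h}\lambda_id_i:\ 0\le\lambda_i\le2\Big\}.$$
If $S'$ is a nonempty sublist of $S$, then $Z(S')\subseteq Z(S)$. Indeed, the offset of the first point of $S'$ from $y_1$ and the consecutive differences of $S'$ are sums over disjoint ranges of the $d_i$.

**Lemma 4 (after Kane et al., 2017).** Suppose that $2^b>(1+4bR/\zeta)^K$. In any list of points within distance $R$ of $c$, all but at most $b$ entries are within distance $\zeta$ of $Z$ of the remaining entries.

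*Proof.* By the sublist property, it suffices to find one such entry in any list of length $b+1$. The $2^b$ subset sums of $d_1,\dots,d_b$ lie in a ball of radius $2bR$. By a volume argument, two of them are within distance $\zeta$. So $\|\sum_i\sigma_id_i\|\le\zeta$ for some nonzero $\sigma\in\{-1,0,1\}^b$.

Let $j$ be the last index with $\sigma_j\ne0$, and change the overall sign so that $\sigma_j=-1$. Then $y_{j+1}$ is within distance $\zeta$ of
$$y_1+\sum_{i<j}(1+\sigma_i)d_i\in Z(y_1,\dots,y_j).\qquad∎$$

**Parameters.** Keep $V_0$ and $\rho=\alpha/2$ from Algorithm 1, and put
$$\gamma=\frac{\rho\kappa}L,\qquad R_0=\frac{2\sqrt KL}\kappa,\qquad\zeta_0=\frac\gamma{4L},\qquad T=\lceil16(K+1)\ln(10|V_0|)\rceil.$$
Let $b$ be the least positive integer with $2^b>\max\{10T,(1+4bR_0/\zeta_0)^K\}$. Then $T=O(K^2\Lambda)$ and $b=O(K\Lambda)$. Finally, set
$$h=2b,\qquad n=4(K+1)h,\qquad t=\min\Big\{1,\frac{\gamma}{8h\beta R_0^2}\Big\},\qquad \epsilon_0=\frac{\gamma t}{16h},$$
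and let $R=R_0t$ and $\zeta=\zeta_0t$. Since $\kappa\le L$, we have $\epsilon_0\le\alpha/8$.

**The learner.** Use the fixed-length steps $\Gamma_v(c)=\{y\in\mathcal P:y\le c+t(v-c)\}$, which have nonempty values and closed graphs. Starting from $V=V_0$, repeat the following for $T$ rounds or until $V$ is empty.

1. Obtain $c$ and $(\pi_v)$ from Lemma 2. Record an incumbent $p\in\mathcal P$ with $p\le c$.
2. Draw $n$ independent samples $(v,y)$, with $v$ uniform in $V$ and $y\sim\pi_v$. Call a sample *near* if $\|y-c\|\le R$.
3. Sort the near samples by increasing $M(y)$, breaking ties with independent uniform tags.
4. If at least $h$ samples are near, let $S$ be the last $h$ of them. Remove every candidate that has a step within distance $\zeta$ of $Z(S)$.

At the end, compare the incumbents and return the best. The number of comparisons is $O(Tn\log n)$, as claimed.

**Uphill samples.** Fix a round and let $g=\nabla\psi(c)$. Call a sample *uphill* if $\langle g,y-c\rangle\ge0$. Write such a sample as $y=c+t(v-c)-e$ with $e\ge0$. Then
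$$\kappa\|e\|\le\langle g,e\rangle\le t\langle g,v-c\rangle\le tL\sqrt K.$$
So $\|y-c\|\le t\sqrt K(1+L/\kappa)\le R$, and every uphill sample is near.

By (2), the expected number of uphill samples is at least $4h$. By a Chernoff bound, there are at least $h+1$ of them except with probability $e^{-h}<1/(10T)$. Call the round *good* when this happens.

**Good rounds are safe.** Near samples satisfy
$$|M(y)-\psi(c)-\langle g,y-c\rangle|\le\delta',\qquad\text{where }\delta'=\bar\epsilon+\beta R^2/2.$$
Hence the differences of $S$ satisfy $\langle g,d_i\rangle\ge-2\delta'$. In a good round, some uphill sample comes no later than the first entry $y_1$ of $S$, so $\langle g,y_1-c\rangle\ge-2\delta'$.

If $v$ is removed because of a step $y$, it follows that
$$t\langle g,v-c\rangle\ \ge\ \langle g,y-c\rangle\ \ge\ -4h\delta'-L\zeta\ \ge\ -\tfrac34\gamma t.\tag{6}$$
The last inequality holds because $4h\bar\epsilon$, $2h\beta R^2$ and $L\zeta$ are each at most $\gamma t/4$.

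Suppose that this candidate had $\psi(v)\le\psi(c)-\rho$. Then $\rho\le L\sqrt K$, so $v'=v+\frac{\rho}{L\sqrt K}\mathbf 1$ lies in $[0,2]^K$, and $\psi(v')\le\psi(c)$. Quasi-convexity gives $\langle g,v'-c\rangle\le0$. Therefore
$$\langle g,v-c\rangle\le-\rho\kappa\sqrt K/L\le-\gamma,$$
which contradicts (6). So every candidate removed in a good round satisfies $\psi(c)<\psi(v)+\rho$.

**Progress.** For the analysis, draw one additional sample. Call one of the $n+1$ samples *covered* if at least $h$ of the others are near and it lies within distance $\zeta$ of $Z$ of the last $h$ of those.

With probability at least $1/2$, at least $h+1$ samples are near. Lemma 4, applied to the last $h+1$ of them, then shows that at least $b+1$ samples are covered. By exchangeability, the additional sample is covered with probability at least
$$\frac{b+1}{2(n+1)}\ge\frac1{16(K+1)}.$$
Its candidate is uniform in $V$, is independent of the first $n$ samples, and is removed whenever the sample is covered. Each round thus removes at least a $1/(16(K+1))$ fraction of $V$ in conditional expectation. After $T$ rounds, $\mathbf E|V|\le1/10$.

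With probability at least $4/5$, all rounds are good and $V$ becomes empty. In that event the candidate $v^*$ of Appendix A.4 is removed in a good round, and (5) applies. ∎

### A.6 Proof of Theorem 3

**Surrogates.** Let $n=K/10$ and
$$\Theta=\Big\{\theta\in\mathbb R_+^{n\times10}:\ \sum_a\theta_{ia}\le1\text{ for all }i\Big\}.$$
On input $i$, the model predicts label $a$ with probability $\theta_{ia}$ and abstains with the remaining probability. Its cost when the true label is $a$ is
$$r_{ia}(\theta)=\tfrac12+\tfrac12\sum_b\theta_{ib}-\theta_{ia}\in[0,1].$$
We have $\operatorname{av}(r)=\frac12+\frac2{5n}\sum_{i,b}\theta_{ib}\in[0.5,0.9]$. Define
$$\ell_{ia}=0.9\,r_{ia}+0.1\operatorname{av}(r).$$

Every nonzero non-negative combination of the $\ell_{ia}$ gives positive weight to all the $r_{ia}$. Suppose that two labels have positive probability on the same input. Lowering both probabilities by a small equal amount leaves their two costs unchanged and lowers the other eight. Hence *a trained model uses at most one label on each input*.

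**Metrics.** For $z\in[10]^n$, let
$$\psi_z(u)=\max\Big\{\frac1n\sum_iu_{i,z'_i}:\ z'\in[10]^n\text{ differs from }z\text{ in at most }0.4n\text{ places}\Big\},$$
and let $M_z=\psi_z\circ\ell$. The function $\psi_z$ is convex, non-decreasing and $n^{-1/2}$-Lipschitz. The model that predicts $z$ has
$$M_z\le0.9\cdot0.4+0.1\cdot0.9=0.45.$$
Define also the reference metric
$$M_0(\theta)=\frac1n\sum_i\max_a\ell_{ia}(\theta)\ \ge\ \operatorname{av}(r)\ \ge\ 0.5.$$

**Indistinguishability.** Fix a trained model $\theta$ and draw $z$ uniformly. If $\theta_{i,z_i}=0$, then $\ell_{i,z_i}(\theta)=\max_a\ell_{ia}(\theta)$. So $M_z(\theta)=M_0(\theta)$ unless more than $0.4n$ inputs have $\theta_{i,z_i}>0$. These $n$ events are independent, and each has probability at most $0.1$. Hoeffding's inequality gives
$$\mathbf P_z\big(M_z(\theta)\ne M_0(\theta)\big)\le e^{-0.18n}\le e^{-K/56}.$$

**Part 1.** We may assume that the learner outputs a trained model, since passing to a Pareto-optimal model below the output does not increase any $M_z$. Fix the learner's random seed and answer its queries with $M_0$, stopping if it makes an illegal query. This determines at most $Q+1$ trained models, including the output.

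Except with probability $(Q+1)e^{-K/56}$ over $z$, the metrics $M_z$ and $M_0$ agree on all of them. In that case the run on $M_z$ is identical, and its output has metric at least $0.5$. Averaging over the seed gives a $z$ on which the success probability is at most $(Q+1)e^{-K/56}$.

**Part 2.** Let $\eta=\min\{1,\sqrt{2n\beta\bar\epsilon}\}$ and use the metrics $\eta M_z$. The Moreau envelope
$$\widetilde\psi_z(u)=\min_{e\in\mathbb R^K}\Big[\eta\psi_z(u-e)+\frac\beta2\|e\|^2\Big]$$
is convex, non-decreasing, $1$-Lipschitz and $\beta$-smooth. Because $\eta\psi_z$ is $\eta n^{-1/2}$-Lipschitz,
$$0\le\eta\psi_z-\widetilde\psi_z\le\frac{\eta^2}{2n\beta}\le\bar\epsilon.$$
Thus $\eta M_z$ is within $\bar\epsilon$ of $\widetilde\psi_z\circ\ell$. Part 1 applies with the gap $1/20$ multiplied by $\eta$, and $2n=K/5$. ∎

### A.7 Proof of Theorem 4

By Håstad (2001), it is NP-hard to distinguish satisfiable CNF formulas with three literals per clause from those in which every assignment violates at least a tenth of the clauses. Call the latter *far from satisfiable*. Take such an input with $m$ clauses, and let $n=3m$, $K=2n$ and $\tau=19/20$.

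**The instance.** A model is a triple $(\lambda,x,\xi)$, where $\lambda\in[0,1]$, $x\in\mathbb R^n$, and $\xi$ has one coordinate per variable. If the $i$th literal occurrence is variable $j$ or its negation, put $q_i=\xi_j$ or $q_i=-\xi_j$, respectively. The constraints defining $\Theta$ are
$$|x_i|\le1-\lambda,\qquad\sum_ix_i=0,\qquad|\xi_j|\le\lambda,\qquad\sum_{i\in C}q_i\ge-\lambda\ \text{ for each clause }C.$$
The surrogates are
$$\ell_{i,\sigma}=\tfrac13(1+x_i+\tau\lambda-\sigma q_i)\in[0,1],\qquad i\in[n],\ \sigma=\pm1.$$
For $z\in\{\pm1\}^n$, consider the metric
$$M_z=\frac1n\sum_i\ell_{i,z_i}=\frac13\Big(1+\tau\lambda-\frac{\langle z,q\rangle}n\Big).$$
Call a model in $\Theta$ a *witness* if $\lambda>0$ and $\|q\|_1\ge\tau\lambda n$. This can be checked in polynomial time. We need three facts.

1. *A trained model that is not a witness has $\lambda=0$, and hence $M_z=1/3$ for every $z$.* Suppose that $\lambda>0$ and $\|q\|_1<\tau\lambda n$. Put $x'_i=x_i+\|q\|_1/n-|q_i|$. Then $(0,x',0)\in\Theta$, and $x'_i<x_i+\tau\lambda-\sigma q_i$ for both signs $\sigma$. Every surrogate strictly decreases, so the original model is not trained.

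2. *A formula that is far from satisfiable has no witness.* Round $\xi$ to an assignment by its signs. In each violated clause, all three $q_i$ are non-positive, so their absolute values sum to at most $\lambda$. Hence $\|q\|_1\le\lambda(3m-2m/10)=\frac{14}{15}\lambda n$, and $\frac{14}{15}<\tau$.

3. *For a satisfiable formula, there is a $z$ such that every $\alpha$-optimal model for $M_z$ is a witness.* Take $\lambda=1$, $x=0$ and a satisfying sign assignment $\xi$, and set $z=q$. This model has $M_z=\frac13-\frac1{60}$. Every $\alpha$-optimal model therefore has $M_z<1/3$, that is, $\langle z,q\rangle>\tau\lambda n$. This forces $\lambda>0$ and $\|q\|_1>\tau\lambda n$.

**The reduction.** Run the supposed learner up to its time bound, and answer $1/3$ to every query. Accept if it ever queries or outputs a witness.

By Fact 2, a formula that is far from satisfiable is never accepted. For a satisfiable formula, take $z$ from Fact 3. By Fact 1, the simulation agrees with the true run on $M_z$ until a witness is queried. If no witness is queried, the two runs have the same output, which is a witness whenever the true run succeeds. So the formula is accepted with probability at least $2/3$, and $\mathrm{NP}=\mathrm{RP}$. ∎
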